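Claude

*Autonomous unpublished manuscript*

UDC 004.93'1: 519.852

# Exponentially Long Primal–Dual Runs in Relaxed Labeling Problems with Three Labels

Schlesinger, Antoniuk and Vodolazskii proposed to solve relaxed labeling problems by changing weights and an equivalent quality function in turn. The weights stay on the maximal vertices and edges, and the violation $\Delta$ of the marginal conditions is driven to zero. We show that with three labels this can take exponentially many steps, however the steps are chosen. On a grid with qualities $-2,0,1$, runs that keep $\Delta\le2^{-14}$ need exponentially many steps even to halve $\Delta$. With large qualities and bounded degree, an exact solution can take exponentially many steps even if $\Delta^2$ may rise to a small constant fraction of the cutwidth. This tolerance has the best possible order, and three is the least possible number of labels.

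**Key words:** relaxed labeling, equivalent transformation, primal–dual method, lower bound, cutwidth.

## Preface

Diffusion and subgradient descent are two standard ways to treat the relaxed labeling problem. Diffusion converges [2], but not always to an optimum, and subgradient descent can be slow. The concluding section of [1] therefore proposes a third way. The algorithm keeps both a weight function and an equivalent quality function, lets the weights violate the marginal conditions, and reduces the squared violation $\Delta^2$ step by step. A second version minimizes the sum $F$ of $\Delta^2$ and a complementarity gap. No rule for choosing the steps is fixed in [1], and the analysis is left for later. We know of no published bound on the number of steps.

The proposal is a form of the primal–dual method [3], close to its least-squares version [4]. Particular rules of this kind have long been known to be exponential, as are parametric linear programs [5–7]. This does not settle the question, because a better rule may exist. For network flows it does: scaling [8] avoids the examples of [5].

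The closest bounds that cover whole families of rules concern other methods. Black [9] treats all shadow rules of the simplex method by making normal cones very thin, with no control of the size of the coefficients. Other such bounds concern active-set methods with nonlinear objectives [10], polygonal lines near the central path [11], and local search over strict labelings [12].

After an introductory example and the definitions, we prove three groups of results.

First, for all $n$ and all large even $w$ we construct a problem with three labels, $(2n+1)w$ objects, bounded degree and qualities of $O(n+\log w)$ bits. Its natural start has $\Delta^2=10$. An exact solution takes at least $2^{n-1}$ steps even if $\Delta^2$, or $F$, may rise to a fixed small multiple of $w$. The cutwidth is $O(w)$, and a rise of $\Delta^2$ by four times the cutwidth always permits a linear number of steps.

Second, we show that large qualities and high accuracy are not the source of the difficulty. On a grid with four rows and qualities $-2,0,1$, runs that start from the given quality function and keep $\Delta\le2^{-14}$ need exponentially many steps to halve either $\Delta$ or the power. This problem has a trivial equivalent.

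Third, for problems with two labels and for permuted supermodular problems, runs of polynomial length with decreasing $\Delta$ exist from every start with dyadic violations of absolute value at most one. The power need not decrease along these runs.

Several tools are borrowed. Counting the oscillations of an iterated tent map and building a parabola from its iterates are familiar from [13, 14]. The grid problem realizes a deformed cube in the spirit of [7]. The expression of linear relations by three-label problems comes from [15]. The new point is that the constructions withstand all violations within the stated tolerance.

## 1. An example that folds a weight

Let the labels be $1,2,3$, and call the labels $1,2$ *on* and the label $3$ *off*. Consider the following costs, that is, qualities with the sign reversed, for a parent label $k$ and a child label $k'$:

| $d_1(k,k')$ | $k'=1$ | $k'=2$ | $k'=3$ |
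|---|---|---|---|
| $k$ on | 0 | 3 | 1 |
| $k$ off | 1 | 0 | 0 |

The table $d_2$ is obtained by exchanging the first two columns.

Suppose that the parent is on with weight $x$ and the child has weights $(u,v,1-u-v)$. The least cost of edge weights with these marginals under $d_1$ is $|x-u|+2(x+v-1)^+$. Indeed, $d_1$ charges 1 when exactly one of "$k$ is on" and "$k'=1$" holds, and 2 more when $k$ is on and $k'=2$. Both charges are minimized by assigning the on-weight to the child's labels in the order $1,3,2$.

Now give the child two parents with the same on-weight $x$, one joined by $d_1$ and the other by $d_2$. The least cost is $f_x(u)+f_x(v)$, where $f_x(u)=|x-u|+2(x+u-1)^+$. Comparing slopes gives

$$f_x(u)\ge f_x(u^*)+|u-u^*|,\qquad u^*=\min\{x,1-x\}.\tag{1}$$

So the best on-weight $u+v$ of the child is the tent map $Z(x)=2\min\{x,1-x\}$. In a sequence of such folds, one passage of the first weight from 0 to 1 makes the last weight oscillate exponentially often. We have to show that an algorithm cannot avoid these oscillations by violating the marginal conditions.

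## 2. Basic notions and the question

We use the notation of [1]. A problem consists of a set $T$ of objects, a set $K$ of labels, a set $\Im$ of neighboring pairs, and finite qualities $q(t,k)$ of vertices and $g((t,k),(t',k'))$ of edges. Potentials $\varphi$ define the equivalent qualities

$$q^\varphi(t,k)=q(t,k)-\sum_{t'\in N(t)}\varphi_{tt'}(k),$$
$$g^\varphi((t,k),(t',k'))=g((t,k),(t',k'))+\varphi_{tt'}(k)+\varphi_{t't}(k').$$

The *power* $P(\varphi)$ is the sum of the maxima of these qualities in all objects and all pairs. The *slack* of a vertex or edge is the amount by which its quality falls short of the maximum in its object or pair. Elements with zero slack are *maximal*. A quality function is *trivial* if some strict labeling consists of maximal elements.

A *weight function* $\mu=(\alpha,\beta)$ assigns nonnegative weights to vertices and edges, with $\sum_k\alpha(t,k)=1$ for all $t$. Its *marginals*, *residuals* and *violation* are given by

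$$m_{tt'}(k)=\sum_{k'}\beta((t,k),(t',k')),\qquad r_{tt'}(k)=\alpha(t,k)-m_{tt'}(k),\qquad \Delta^2=\sum_{t,t',k}r_{tt'}(k)^2 .$$

We write $m_{tt'}(A)$ for the sum over $k\in A$. The sums $\sum_k r_{tt'}(k)$ and $\sum_k r_{t't}(k)$ are equal, since each is one minus the total edge weight of the pair. Relaxed labelings are the weight functions with $\Delta=0$. The quality of $\mu$ is $G(\mu)=\langle\alpha,q\rangle+\langle\beta,g\rangle$, and after the transformation it is

$$G_\varphi(\mu)=G(\mu)-\langle\varphi,r\rangle.\tag{2}$$

A *state* is a pair $(\varphi,\mu)$. Its *gap* $\Gamma(\varphi,\mu)\ge0$ is the sum of all slacks multiplied by the corresponding weights. The state is *complementary* if $\Gamma=0$. Put $F=\Delta^2+\Gamma$.

Complementary states are those of the system (54)–(59) in [1], where we retain the condition $\alpha\ge0$ from the definition of a relaxed labeling. The function $F$ is the function (60) of [1] whenever the edge weights of each pair sum to one. States with $F=0$ exist, and they consist of potentials of minimal power and an optimal relaxed labeling [1, Theorem 8].

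A *run* of $\ell$ steps is a sequence of complementary states $(\varphi^j,\mu^j)$, $0\le j\le\ell$, such that every $(\varphi^j,\mu^{j-1})$ is complementary too. So a step changes any number of potentials and then any number of weights. Every algorithm of the first kind proposed in [1] produces a run along which $\Delta$ and $P$ do not increase. Our lower bounds require neither monotonicity, and they put no limit on the computation spent in choosing a step.

A run defines a polygonal line through the states $(\varphi^{j-1},\mu^{j-1})$, $(\varphi^j,\mu^{j-1})$, $(\varphi^j,\mu^j)$. The gap is convex in $\varphi$ and linear in $\mu$, so it vanishes on the whole line. Since $\Delta$ is convex, a bound on $\Delta$ for the run also holds on the line.

The following standard fact is used throughout.

**Theorem 1.** If $\mu$ and $\nu$ have the same total edge weight on each pair, then

$$\Gamma(\varphi,\nu)-\Gamma(\varphi,\mu)=G_\varphi(\mu)-G_\varphi(\nu).\tag{3}$$

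If they have the same residuals, then $G(\nu)\le G(\mu)+\Gamma(\varphi,\mu)$.

**Proof.** The maxima enter both gaps with the same coefficients, which gives (3). Equal residuals imply equal total weights. The second claim then follows from (2), (3) and $\Gamma(\varphi,\nu)\ge0$. ∎

## 3. Long runs under large violations

The *cutwidth* of a neighborhood is the least $\omega$ for which the objects can be ordered so that at most $\omega$ pairs join any initial segment to the remaining objects.

**Theorem 2.** There is an absolute constant $\kappa>0$ with the following property. For every $n\ge1$ and every even $w\ge8$ there is a problem with three labels, $(2n+1)w$ objects, at most seven neighbors per object, cutwidth at most $6w$ and integer qualities of $O(n+\log w)$ bits such that:

a) at $\varphi=0$ each object and each pair has a single maximal element, and unit weights on these elements give $\Delta^2=10$;

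b) every polygonal line of states that begins with $\varphi=0$, ends with $F=0$ and satisfies $F\le\kappa w$ throughout has at least $2^{n-1}$ segments on which the weights change.

In particular, every run from $\varphi=0$ to $\Delta=0$ that keeps $\Delta^2\le\kappa w$ has at least $2^{n-1}$ steps.

**Proof.** 1. There is a constant $h_0>0$ such that for each even $w\ge8$ some cubic graph on $\mathbb Z_w$ has at least $h_0|A|$ edges leaving every set $A$ with $|A|\le w/2$. For large $w$ see [16], and for the remaining $w$ any connected cubic graph will do. Applying this to the level sets of a function $y$ above and below its median gives

$$\sum_j|y(j)-\bar y|\le\frac2{h_0}\sum_{\text{edges }jj'}|y(j)-y(j')|,\tag{4}$$

where $\bar y$ is the mean of $y$.

Let $J$ be a large integer constant. The constants in $O(\cdot)$ in items 2–4 do not depend on $J$, $n$ or $w$. Put

$$\kappa=J^{-4},\qquad \Lambda_0=wJ^{2n+1},\qquad \Lambda_i=J^{2n+1-i}\quad(1\le i\le2n).$$

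The objects are $(i,j)$ with $0\le i\le2n$ and $j\in\mathbb Z_w$, and $i$ is called the level. The costs are sums of the following terms.

- Two objects of level $i$ that are adjacent in the cubic graph pay $J\Lambda_i$ for different labels.
- For $i\ge1$, the object $(i,j)$ is a child of $(i-1,j)$ with costs $\Lambda_id_1$ and of $(i-1,j+1)$ with costs $\Lambda_id_2$.
- The label 1 of the object $(0,0)$, called the *seed*, has cost $-\Lambda_0$.
- Every vertex with a label other than 3, and every edge other than $(3,3)$, pays 1.

All maximal edges are $(3,3)$, and all maximal vertices have label 3, except that the seed has label 1. The seed has five neighbors, which gives a). Ordering the objects by levels gives the bound on the cutwidth.

2. For a pair with costs in $[0,C]$, let $W(m,m')$ be the least cost of edge weights with nonnegative marginals $m,m'$ of equal sum. Then

$$|W(m,m')-W(\tilde m,\tilde m')|\le C\,(\|m-\tilde m\|_1+\|m'-\tilde m'\|_1).\tag{5}$$

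To see this, remove from a plan the weight that exceeds the new marginals, and then add the missing weight.

Take a state with $F\le\kappa w$, a level $i$ and a probability vector $h$ on the labels. At most $11w/2$ pairs touch the level. Hence the sum $\rho$ of the absolute values of their residuals is at most $\sqrt{33w}\,\Delta\le6wJ^{-2}$.

For an object $t$ of the level put $l_t(k)=\max\{0,\max_{t'}r_{tt'}(k)\}$. Then $l_t\le\alpha(t,\cdot)$ and $\sum_t\|l_t\|_1\le\rho$. Replace $\alpha(t,\cdot)$ by $l_t+(1-\|l_t\|_1)h$. This vector is within $2\|l_t\|_1$ of $h$, and it is not less than any residual at $t$. So the pairs touching the level admit edge weights that preserve all residuals. Choose the cheapest such weights and call the result $\nu$.

By Theorem 1, the cost of $\mu$ exceeds the cost of $\nu$ by at most $\kappa w$. In this comparison use (5) to replace the marginals of $\mu$ by its vertex weights. Replace those of $\nu$ by the vertex weights $\alpha^h$, which equal $h$ on level $i$ and $\alpha$ elsewhere. The error is $O(J\Lambda_i\rho)=O(\Lambda_iw/J)$. The pairs leading to level $i+1$ and the unit costs also contribute $O(\Lambda_iw/J)$. After division by $\Lambda_iw$ we obtain, for $i\ge1$,

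$$JA_i+B_i(\alpha)\le B_i(\alpha^h)+O(1/J).\tag{6}$$

Here $wA_i$ is the sum of $\frac12\|\alpha(t,\cdot)-\alpha(t',\cdot)\|_1$ over the pairs inside level $i$. The number $wB_i$ is the sum of the least costs under $d_1,d_2$ over the pairs between levels $i-1$ and $i$. For $i=0$ the seed takes the place of these pairs, and $JA_0\le1/w+O(1/J)$.

3. Since $0\le B_i\le6$, we have $A_i=O(1/J)$ on every level. By (4), the vertex weights of level $i$ are on average within $O(1/J)$ of their mean $(u_i,v_i,1-u_i-v_i)$. Put $x_i=u_i+v_i$.

For $i\ge1$ let $x=x_{i-1}$, $u^*=\min\{x,1-x\}$ and $h=(u^*,u^*,1-2u^*)$. By (5) and Section 1, inequality (6) gives

$$f_x(u_i)+f_x(v_i)\le2f_x(u^*)+O(1/J).$$

For large $J$, it follows from (1) that every state with $F\le\kappa w$ satisfies

$$|x_i-Z(x_{i-1})|\le1/12,\qquad 1\le i\le2n.\tag{7}$$

4. At the beginning of the line, the on-labels of all objects except the seed have slack 1. Hence $x_0\le\kappa+1/w\le1/4$.

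At the end, $\mu$ is an optimal relaxed labeling. Let $a$ be the least weight of label 1 on level 0, and consider giving label 1 to this whole level. The cubic graph is connected, so this saves at least $\Lambda_0(1-a)$ on the seed and the pairs inside the level. The other terms change by $O(w\Lambda_1)=O(\Lambda_0/J)$. Hence $x_0\ge a\ge3/4$ for large $J$.

5. Call a part of the line a *crossing* of $x_i$ if $x_i$ takes the values $1/4$ and $3/4$ at its two ends. By item 4, $x_0$ has a crossing.

Inside a crossing, $x_i$ also takes the value $1/2$. The map $Z\circ Z$ sends $1/4,1/2,3/4$ to $1,0,1$, and (7) gives $|x_{i+2}-Z(Z(x_i))|\le1/4$. So every crossing of $x_i$ contains two crossings of $x_{i+2}$ with disjoint interiors.

Thus $x_{2n}$ has $2^n$ such crossings, and its total variation is at least $2^{n-1}$. On one segment it varies by at most 1, and it is constant if the weights are constant. ∎

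For $N$ objects and tolerance $\Delta^2\le D=\kappa w$, the bound is $2^{\Omega(N/D)}$ when $n\ge2$. It is superpolynomial whenever $D=o(N/\log N)$. The next theorem shows that the tolerance cannot be raised beyond the order of the cutwidth.

**Theorem 3.** Let a problem have cutwidth $\omega$. From every complementary state with violation $\Delta_0$ there is a run of at most $2|T|+1$ steps that ends with $\Delta=0$ and keeps $\Delta^2\le\Delta_0^2+4\omega$.

**Proof.** Fix a state $(\varphi^*,\mu^*)$ with $F=0$. Process the objects in an order that attains the cutwidth, skipping isolated ones. For the current object $t$ do the following.

1. Set $\beta=0$ on all pairs at $t$.
2. Change the potentials $\varphi_{tt'}$, $t'\in N(t)$, so that $q^\varphi(t,\cdot)=0$. Then set $\alpha(t,\cdot)=\alpha^*(t,\cdot)$.
3. Set these potentials equal to $\varphi^*_{tt'}$. Then set $\beta=\beta^*$ on the pairs joining $t$ to earlier objects.

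Each change preserves complementarity. Operation 1 can be merged with the last change for the preceding object, which gives the number of steps.

At any time at most $2\omega$ pairs have been emptied and not yet refilled, and each contributes at most 2 to $\Delta^2$. Every other pair has either its initial residuals or zero residuals. ∎

This run uses a known optimum, so it is a limit on lower bounds rather than an algorithm.

## 4. Long runs on a grid with small qualities

The qualities in Theorem 2 decrease geometrically from level to level. In the next problem the potentials produce this decrease themselves.

Put $\varepsilon=2^{-14}$ and $L=2^{28}$, and let $n\ge3$. The objects are the cells (row, column) of the grid with rows $1,\dots,4$ and columns $-L,\dots,3n+1$, with the usual horizontal and vertical neighbors. The labels are $1,2,3$. We single out the following *groups*.

- $S_i$, $0\le i\le n$, is the column $3i$. The group $S_n$ also contains rows 1–3 of the column $3n+1$.
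- $H_i$, $1\le i\le n$, consists of $(1,3i-2)$, $(2,3i-2)$ and $(2,3i-1)$.
- $U_i$ and $V_i$, $1\le i\le n$, consist of rows 3 and 4 of the columns $3i-2$ and $3i-1$ respectively.

The union of the groups is the *core*. The objects $R_j=(2,-j)$, $0\le j\le L$, form the *tail*. Note that $R_0\in S_0$.

The horizontal pairs in the table below are called *links*. In a rule, the name of a group or object stands for the label at the corresponding end of the link. An edge of a link has quality 0 if it obeys all rules of the link, and $-2$ otherwise.

| Columns | Row | Rules |
|---|---|---|
| $3i-3,\ 3i-2$ | 1 | $H_i=1\Rightarrow S_{i-1}=1$; $\ H_i=2\Rightarrow S_{i-1}\ne1$ |
| $3i-3,\ 3i-2$ | 2 | $H_i=2\Rightarrow S_{i-1}=1$; $\ H_i=1\Rightarrow S_{i-1}\ne1$ |
| $3i-3,\ 3i-2$ | 3 | $S_{i-1}=2\Rightarrow U_i=1$ |
| $3i-3,\ 3i-2$ | 4 | $S_{i-1}=2\Rightarrow U_i=2$ |
| $3i-2,\ 3i-1$ | 3 | $U_i\ne3\Rightarrow V_i=1$ |
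| $3i-2,\ 3i-1$ | 4 | $U_i\ne3\Rightarrow V_i=2$ |
| $3i-1,\ 3i$ | 2 | $S_i=1\Rightarrow H_i\ne3$ |
| $3i-1,\ 3i$ | 3 | $V_i\ne3\Rightarrow S_i\ne3$ |
| $3n,\ 3n+1$ | 1 | left $=1\Rightarrow$ right $\ne1$; left $=2\Rightarrow$ right $=1$ |
| $3n,\ 3n+1$ | 3 | left $=2\Rightarrow$ right $=3$ |
| $-j,\ -j+1$ | 2 | $R_{j-1}=1\Rightarrow R_j=1$ |

Here $1\le i\le n$ and $1\le j\le L$. The two links inside $S_n$ are called *terminal*.

The other pairs inside a group are *copy pairs*, with quality 0 for equal labels and $-2$ for different ones. They form a spanning tree of the group. Root the tree of $S_i$ at $(2,3i)$ and the other trees anywhere, so that all depths are at most 2.

All remaining pairs are *null pairs*, with zero qualities. The vertex qualities are zero, except for $q(R_0,\cdot)=(1,1,0)$ and $q(R_L,\cdot)=(-2,0,0)$.

**Theorem 4.** This problem has a trivial equivalent, its minimal power is 0, and $P(0)=1$. It has a complementary state with $\varphi=0$ and $\Delta<\varepsilon$. Every run that begins with $\varphi=0$, keeps $\Delta\le\varepsilon$, and ends with $P\le1/2$ or with $\Delta\le\varepsilon/2$ has at least $1.6^{\,n-3}$ steps.

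**Proof.** 1. *The start.* Clearly $P(0)=1$. Give $R_j$ the weights $(1-\frac jL,\frac j{2L},\frac j{2L})$. Give label 1 to the objects of $S_0$ and label 3 to all other objects outside the tail.

On each tail link, give the edge $(k,k)$ the mean of the two vertex weights of $k$. On all other pairs use products of vertex weights. Only maximal elements are used, and $\Delta^2=3/(4L)<\varepsilon^2$.

2. *Patterns.* A *pattern* is a sequence of signs $\sigma=(\sigma_0,\dots,\sigma_{n-1})$ with $\sigma_0=+$ and no two adjacent minuses. Put $x_n=1/2$ and

$$x_i=x_{i+1}/2\ \text{ if }\sigma_i=-,\qquad x_i=1-x_{i+1}/2\ \text{ if }\sigma_i=+.$$

Define $\xi_i$ by the same recursion from $\xi_n=7/8$. By backward induction, for $i<n$,

$$x_i,\xi_i\in[\tfrac14,\tfrac7{16}]\ \text{ if }\sigma_i=-,\qquad x_i,\xi_i\in[\tfrac9{16},\tfrac78]\ \text{ if }\sigma_i=+.\tag{8}$$

With $s_i=1-(1-x_i)^2$, define the *reference weights* of the objects in each group:

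$$S_i:\ \big(x_i,\ x_i(1-x_i),\ (1-x_i)^2\big),\qquad H_i:\ \big(\tfrac{x_i}2,\tfrac{x_i}2,1-x_i\big),$$
$$V_i:\ \big(\tfrac{s_i}2,\tfrac{s_i}2,1-s_i\big),\qquad U_i:\ \big(\tfrac{s_i}4,\tfrac{s_i}4,1-\tfrac{s_i}2\big).$$

All these numbers are at least $1/64$.

*Select* one rule in each link of the core. Between $S_{i-1}$ and $H_i$, select the rules with conclusion $S_{i-1}=1$ if $\sigma_{i-1}=-$, and the other two if $\sigma_{i-1}=+$. In the terminal link of row 1 select the first rule. The premise and the conclusion of each selected rule have equal reference weights. For the links between $S_{i-1}$ and $U_i$ this is the identity $x_{i-1}(1-x_{i-1})=s_i/4$.

Let a selected rule be $k\in A\Rightarrow k'\in B$. The edges of its link that lie in $A\times B$ or in $(K\setminus A)\times(K\setminus B)$ are called *tight*, and so are the edges $(k,k)$ of copy pairs. The table shows that every tight edge has quality 0.

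3. *Potentials for a pattern.* Put $p_i=4^{-i}(2\xi_i-1)$ and $\tau_\sigma=1-p_0=\xi_1$. Then $p_i$ has the sign $\sigma_i$ for $i<n$, and

$$p_i=4^{-i}-|p_{i-1}|/2,\qquad 0<|p_i|\le\tfrac34\,4^{-i},\qquad p_n=\tfrac34\,4^{-n}.$$

Consider the core alone, with $q(R_0,1)$ decreased by $\tau_\sigma$, so that $q(R_0,\cdot)=(p_0,1,0)$. We construct potentials with the following property.

(∗) The vertex qualities are constant in each object, tight edges have quality 0, and all other edges of copy pairs and core links have negative quality.

A *multiplier* $\lambda$ on a rule $k\in A\Rightarrow k'\in B$ means the potential $\lambda$ on $A$ and $-\lambda$ on $B$. It subtracts $\lambda$ from the vertex qualities in $A$ and adds $\lambda$ to those in $B$. For a selected rule and $0<\lambda<2$, the edges of the link satisfy (∗). Put the following multipliers on the selected rules:

- $2\cdot4^{-i}$ on both links between $S_{i-1}$ and $U_i$;
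- $4^{-i}$ on the three links at $V_i$;
- $|p_{i-1}|/2$ on the three links at $H_i$;
- $4^{-n}/8$ and $4^{-n}/2$ on the terminal links of rows 1 and 3 respectively.

Add up the resulting vectors of vertex qualities in each group. In $H_i$, $U_i$ and $V_i$ the sum is zero. The group $S_i$ receives $(p_i,4^{-i},0)$ from the left, or from $q$ if $i=0$. For $i<n$, its links to the right turn this vector into zero if $p_i<0$, and into $(p_i,p_i,p_i)$ if $p_i>0$. In $S_n$ the terminal links turn it into $\frac58\,4^{-n}(1,1,1)$. So every sum is a constant vector.

Next move these qualities to the roots. For a copy pair with child $t$ and parent $t'$, let $y$ be the sum of the vectors over the subtree of $t$. Put $\varphi_{tt'}=y$ and $\varphi_{t't}=-y$. The multipliers at any group total at most $7/4$, with terminal links counted twice, and $R_0$ is a root. Hence $|y(k)-y(k')|\le7/4<2$, which gives (∗).

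The same computation gives the trivial equivalent of the whole problem. Put the multiplier 2 on all tail links. This cancels $q(R_L,\cdot)$ and leaves $(-1,1,0)$ at $R_0$. Continue with $p_i=-4^{-i}$ and all signs minus. In the terminal links use only the rule "left $=2\Rightarrow$ right $=1$", with multiplier $4^{-n}$.

The multipliers of core links at a group now total at most 2. All vertex qualities become zero, all edge qualities become nonpositive, and the edges $(3,3)$ have quality zero. So the constant labeling 3 consists of maximal elements, and the minimal power is 0.

4. *Stability.* Fix a pattern and the residuals $r$ of a weight function with $\Delta\le\varepsilon$. Regard the vertex weights of the core as real unknowns that sum to one in each object, and put $m=\alpha-r$. Consider the equations

$$m_{tt'}=m_{t't}\ \text{ on copy pairs},\qquad m_{tt'}(A)=m_{t't}(B)\ \text{ for selected rules}.\tag{9}$$

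They hold whenever these pairs carry weight only on tight edges. We claim that (9) has exactly one solution, and that it differs from the reference weights by less than $1/100$ in every entry.

The copy equations say that each object differs from its root by a prescribed vector with zero sum and entries of absolute value at most $4\varepsilon$. The remaining equations become equations between root weights. They are the equations satisfied by the reference weights, with prescribed errors of absolute value at most $\eta=12\varepsilon$. We write $\approx$ for such an equation.

The terminal equations $S_n(1)\approx1-S_n(1)$ and $S_n(2)\approx S_n(3)$ determine the root weights of $S_n$, with deviations from the reference of at most $\eta$. All other equations come in systems of the form

$$h_1+h_2\approx Y,\qquad h_1\approx X,\qquad h_2\approx X.$$

If $Y$ is known with deviation at most $E$, such a system determines $h_1,h_2,X$ with deviations at most $(E+3\eta)/2$. It determines $1-h_1-h_2$ with deviation at most $E+\eta$.

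Suppose that $S_i(1)$ and $S_i(2)$ deviate by at most $3\eta$ and $4\eta$. The system at $H_i$ gives $S_{i-1}(1)$ with deviation at most $3\eta$. The system at $V_i$ has $E=7\eta$ and gives $U_i(1)+U_i(2)$ with deviation at most $5\eta$. The system at $U_i$ then gives $S_{i-1}(2)$ with deviation at most $4\eta$.

By induction, all root weights deviate by at most $8\eta$. Hence all core weights deviate by at most $8\eta+4\varepsilon=100\varepsilon<1/100$, which proves the claim.

The solution has positive marginals, since $1/64-1/100>\varepsilon$. So it extends to edge weights on tight edges with the residuals $r$: use diagonal weights on copy pairs, and normalized products on the two blocks of each link.

5. *A number that determines the pattern.* Put

$$\tau(\varphi)=\min\{2,\ \max_k\varphi_{R_1R_0}(k)-\varphi_{R_1R_0}(1)\},$$
$$\psi(k)=\max_{k'}\big[g((R_0,k),(R_1,k'))+\varphi_{R_1R_0}(k')\big].$$

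Then $\psi(2)=\psi(3)=\max_k\varphi_{R_1R_0}(k)$ and $\psi(1)=\psi(3)-\tau$.

Let $(\varphi,\mu)$ be complementary with $\Delta\le\varepsilon$, and let $\sigma$ be a pattern. Define a weight function $\nu$ as follows.

- On the core, its copy pairs and its links, use item 4 with the residuals of $\mu$.
- On null pairs touching the core, use normalized products that preserve the residuals.
- On $R_0R_1$, preserve $r_{R_0R_1}$ and send the marginal of each label $k$ to a label $k'$ that attains $\psi(k)$.
- Elsewhere put $\nu=\mu$.

The total weights of all pairs are preserved, and so are all residuals except $r_{R_1R_0}$.

Let $a$ and $a'$ be the weights of $(R_0,1)$ in $\mu$ and $\nu$. Let $G^c$ be the part of $G$ inside the core. By (2), (3) and the definition of $\psi$,

$$0\le\Gamma(\varphi,\nu)=G_\varphi(\mu)-G_\varphi(\nu)\le G^c(\mu)-G^c(\nu)-\tau(a-a').$$

On the other hand, (2) applied to the potentials with property (∗) gives

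$$G^c(\mu)-G^c(\nu)-\tau_\sigma(a-a')=-Q.$$

Here $Q\ge0$ is a combination, with positive coefficients, of the weights that $\mu$ gives to the non-tight edges of copy pairs and core links. Hence

$$Q+(\tau-\tau_\sigma)(a-a')\le0.$$

Together with item 4, this has two consequences.

(i) If $\tau=\tau_\sigma$, then $Q=0$, and the core vertex weights of $\mu$ are within $1/100$ of the reference weights of $\sigma$.

(ii) If $\tau<\tau_\sigma$, then $a\ge a'>x_0-1/100$.

6. *If $\tau\le7/16$, then $P>1/2$.* Take a pattern with $\sigma_1=-$, so that $x_0\in[25/32,7/8]$. Use its reference weights and tight edges on the core, and label 3 outside the core. On $R_0R_1$ send each label $k$ to a label that attains $\psi(k)$, and on the remaining pairs use products. Every pair has total weight one, so (2) gives

$$P(\varphi)\ge x_0+x_0(1-x_0)+\psi(3)-\tau x_0-\varphi_{R_1R_0}(3)\ge x_0\big(\tfrac{25}{16}-x_0\big)\ge\tfrac{77}{128}.$$

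7. *A complementary state with $\tau\le7/16$ has $\Delta>\varepsilon/2$.* Suppose that $\Delta\le\varepsilon/2$, and put $a_j=\alpha(R_j,1)$. The pattern consisting of pluses has $\tau_\sigma\ge9/16$ and $x_0\ge5/8$. So (ii) gives $a_0>0.615$.

Put $D_j=r_{R_{j-1}R_j}(1)-r_{R_jR_{j-1}}(1)$. These two residuals contribute at least $D_j^2/2$ to $\Delta^2$. The residuals on the two sides of a pair have equal sums, so the other four contribute at least $D_j^2/4$. Hence

$$\sum_j|D_j|\le\sqrt{4L\Delta^2/3}<0.578.$$

Suppose that the first $j$ tail links carry no weight on edges that break their rule. Then $a_j\ge a_0-\sum_{i\le j}|D_i|>\varepsilon$. So label 1 has positive weight at $R_j$ and a positive marginal in every pair at $R_j$.

Put

$$u_j=\varphi_{R_jR_{j-1}}(3)-\varphi_{R_jR_{j-1}}(1),\qquad v_j=\varphi_{R_jR_{j+1}}(1)-\varphi_{R_jR_{j+1}}(3)\quad(j<L),\qquad v_L=2.$$

We show by induction on $j$ that the supposition above holds and that $u_j\le\tau$. For $j=1$, the inequality follows from the definition of $\tau$. Also, an edge $(1,k')$ with $k'\ne1$ is worse than $(1,1)$ by at least $2-\tau$, so it has no weight.

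Assume both claims for $j$. In each null pair at $R_j$ some edge with label 1 at $R_j$ is maximal. So in that pair the potential of label 3 at $R_j$ does not exceed the potential of label 1. The vertex $(R_j,1)$ is maximal too, and therefore

$$0\le q^\varphi(R_j,1)-q^\varphi(R_j,3)\le u_j-v_j.$$

Thus $v_j\le\tau$. If $j<L$, an edge $(1,k')$ of the next link with $k'\ne1$ is worse than $(3,k')$ by $2-v_j>0$, so it has no weight. The edge $(1,1)$ then has positive weight and is maximal. Comparing it with $(3,3)$ gives $u_{j+1}\le v_j\le\tau$, which completes the induction.

For $j=L$ we obtain $2\le\tau$, a contradiction.

8. *Counting.* The function $\tau$ is continuous and depends only on the potentials. It equals 0 at the beginning of the run. By items 6 and 7, it exceeds $7/16$ at the end.

Every pattern with $\sigma_1=-$ has $\tau_\sigma\in[1/4,7/16]$. So $\tau$ takes the value $\tau_\sigma$ while the potentials move from some $\varphi^{j-1}$ to $\varphi^j$ with the weights $\mu^{j-1}$ fixed. By (i), these weights are within $1/100$ of the reference weights of $\sigma$.

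By (8), the reference weights of two different patterns differ somewhere by at least $1/8$. So different patterns require different steps. The patterns with $\sigma_1=-$ consist of $+,-,+$ followed by any $n-3$ signs without adjacent minuses. Their number is a Fibonacci number that is at least $1.6^{\,n-3}$. ∎

Subgradient descent, which the scheme was meant to replace, does much better on this problem. The optimal potentials from item 3 have Euclidean norm bounded independently of $n$, and the subgradients have squared norm $O(n)$. By the standard estimate [17], a suitable constant step gives $P\le1/2$ within $O(n)$ iterations.

## 5. Upper bounds for the length of a run

First we check that monotone runs exist and that the exponent in Theorem 4 has the right order. The argument is that of the least-squares primal–dual algorithm [4], adapted to our notation.

**Theorem 5.** Let a problem have $M$ vertices and edges in total. From every complementary state there is a run of at most $2^M$ steps that ends with $\Delta=0$ and along which neither $\Delta$ nor $P$ increases.

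**Proof.** In each step choose weights that minimize $\Delta$ among those supported on the maximal elements. The first step leaves the potentials unchanged. The optimality conditions give numbers $\lambda_t$ such that

$$r_{tt'}(k)+r_{t't}(k')\le0,\qquad \sum_{t'}r_{tt'}(k)\ge\lambda_t\tag{10}$$

on maximal edges and vertices respectively, with equality where the weight is positive. Multiplying by the weights and summing gives $\sum_t\lambda_t=\Delta^2$.

Suppose that $\Delta>0$, and move the potentials to $\varphi+\zeta r$. Define the *ceiling* of a pair as its old maximum, and the ceiling of an object $t$ as its old maximum minus $\zeta\lambda_t$. Elements of positive weight stay at their ceilings. For small $\zeta>0$ no element exceeds its ceiling, and while this holds the power is at most $P(\varphi)-\zeta\Delta^2$.

The power is bounded below, so there is a largest such $\zeta$. At this value an element that violates (10) becomes maximal, and the least possible $\Delta$ strictly decreases. This least value depends only on the set of maximal elements, so no such set occurs twice. ∎

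Thus, for three labels on grids with $N$ objects, the shortest monotone run from the worst start has $2^{\Theta(N)}$ steps.

Call a problem *ordered* if the labels of each object can be ordered so that the qualities of every pair are either supermodular or submodular. All problems with two labels are ordered, and so are all permuted supermodular problems. For this class the scaling idea of [8] works.

**Theorem 6.** Let a complementary state of an ordered problem have residuals that are multiples of $2^{-b}$, with $b\ge0$ an integer, and are at most 1 in absolute value. Then there is a run from this state to $\Delta=0$ with $O(|K|^5|\Im|(b+1))$ steps, each of which decreases $\Delta$.

**Proof.** 1. Let $\Phi(r)$ be the greatest quality of a weight function with residuals $r$. It is the value of a linear program, so it is concave and piecewise linear. By Theorem 1, the weights of a complementary state attain it.

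Suppose that $\Phi$ is affine on a segment $[r,r']$. Potentials that are dual optimal at the midpoint are then dual optimal on the whole segment. They are complementary to all optimal weight functions at both ends. So one step leads from $r$ to $r'$.

2. For each pair, the numbers $r_{tt'}(k)$ and $-r_{t't}(k)$, $k\in K$, sum to zero. Suppose that they are multiples of $\delta$. An *elementary change* moves one positive and one negative number towards zero by $\delta$. It decreases $\Delta$ along its whole segment. It also preserves the inequalities $\alpha\ge r$, so the residuals remain attainable.

The number of odd multiples of $\delta$ in a pair is even. Two of opposite signs are removed by one elementary change. If all have the same sign, there is an even multiple of the opposite sign, and two changes remove two of them. So at most $2|K|$ changes per pair make all residuals multiples of $2\delta$.

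After the stages $\delta=2^{-b},\dots,1/2,1$, all residuals are zero. It remains to show that $\Phi$ has $O(|K|^4)$ linear pieces along an elementary change.

3. Let $\zeta\in[0,\delta]$ parametrize the change. Use as variables $X$ the cumulative sums of the vertex weights of each object in its order. For given marginals, optimal edge weights of a supermodular pair are given by the north-west corner rule [18]. For a submodular pair the same holds after one order is reversed. These weights are linear as long as the order among the cumulative marginals of the two ends is fixed.

Hence the domain and the linear pieces of the best quality, as a function of $(X,\zeta)$, are bounded by hyperplanes

$$\pm X\pm X'=a+c\,\zeta,$$

in which variables may be absent. Here $a\in\delta\mathbb Z$, and $c$ is an integer with $|c|\le2$. Only the $O(|K|^2)$ hyperplanes of the changing pair have $c\ne0$.

A breakpoint of $\Phi$ in $(0,\delta)$ is the $\zeta$-coordinate of a vertex of this arrangement. Take independent equations that define the vertex, and use all but one of them to express $X$. Each connected component of this nonsingular system consists of a spanning tree of two-variable equations and one more equation. Substitution along the tree expresses each variable through the right-hand sides, with half-integer coefficients of absolute value at most 2.

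The remaining equation becomes $B\zeta=A\delta$ with integers $A,B$ and $0<|B|=O(|K|^2)$. There are only $O(|K|^4)$ such values of $\zeta$ in $(0,\delta)$. ∎

The starts exhibited in Theorems 2 and 4 have $b=0$ and $b=30$. With two labels, such starts would admit runs of $O(|\Im|)$ steps. So three labels are necessary in both results.

## 6. Concluding remarks: what must a fast algorithm give up?

No choice of steps makes the first scheme of [1] polynomial. By Theorem 4, the number of steps cannot even be bounded by a polynomial in the size of the problem, the magnitude of its qualities and the inverse accuracy. By Theorem 2, the second scheme is also exponential if the algorithm moves along straight segments on which $F$ does not increase.

A fast algorithm of this type must therefore abandon complementarity or admit, on some problems, a squared violation of the order of the cutwidth. Our bounds do not apply to methods that do so, such as subgradient descent or a line search that jumps over large values of $F$. We have not tried to optimize the constants $\kappa$, $\varepsilon$ and $L$, and the results are asymptotic.

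Two questions remain open. We do not know whether the large tolerance of Theorem 2 and the bounded qualities of Theorem 4 can be obtained in one problem. Nor do we know whether the runs of Theorem 6 can be chosen so that the power decreases together with $\Delta$.

---

1. *Schlesinger M.I., Antoniuk K.V., Vodolazskii E.V.* Optimal labelling problems, their relaxation and equivalent transformations // Control Systems and Machines. – 2011. – N 2.
2. *Voráček V., Werner T.* Convergence of some convex message passing algorithms to a fixed point // ICML, 2024. – arXiv:2403.07004.
3. *Dantzig G.B., Ford L.R., Fulkerson D.R.* A primal-dual algorithm for linear programs // Linear Inequalities and Related Systems. – Princeton, 1956.
4. *Barnes E., Chen V., Gopalakrishnan B., Johnson E.L.* A least-squares primal-dual algorithm for solving linear programming problems // Oper. Res. Letters. – 2002. – **30**.
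5. *Zadeh N.* A bad network problem for the simplex method and other minimum cost flow algorithms // Math. Programming. – 1973. – **5**.
6. *Murty K.G.* Computational complexity of parametric linear programming // Math. Programming. – 1980. – **19**.
7. *Goldfarb D.* On the complexity of the simplex method // Advances in Optimization and Numerical Analysis. – Kluwer, 1994.
8. *Edmonds J., Karp R.M.* Theoretical improvements in algorithmic efficiency for network flow problems // J. ACM. – 1972. – **19**.
9. *Black A.E.* Exponential lower bounds for many pivot rules for the simplex method. – arXiv:2403.04886.
10. *Bach E., Disser Y., Huiberts S., Mosis N.* An unconditional lower bound for the active-set method in almost-linear programming. – arXiv:2507.16648.
11. *Allamigeon X., Benchimol P., Gaubert S., Joswig M.* Log-barrier interior point methods are not strongly polynomial // SIAM J. Appl. Algebra Geom. – 2018. – **2**.
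12. *Kaznatcheev A., Volgering W.* All ascents exponential from valued constraint graphs of pathwidth three. – arXiv:2601.16156.
13. *Telgarsky M.* Benefits of depth in neural networks // COLT, 2016.
14. *Yarotsky D.* Error bounds for approximations with deep ReLU networks // Neural Networks. – 2017. – **94**.
15. *Průša D., Werner T.* Universality of the local marginal polytope // IEEE Trans. PAMI. – 2015. – **37**.
16. *Bollobás B.* The isoperimetric number of random regular graphs // European J. Combin. – 1988. – **9**.
17. *Nesterov Yu.* Introductory Lectures on Convex Optimization. – Kluwer, 2004. – Section 3.2.
18. *Hoffman A.J.* On simple linear programming problems // Convexity, Proc. Symp. Pure Math. – 1963. – **7**.
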